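\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,tabularx}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newcommand{\W}{\mathbf{W}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fcal}{\mathcal{F}}

\title{Convergence of Sufficient Factor Broadcasting\\ via the Mean Value Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sufficient Factor Broadcasting (SFB) trains a model on many machines, each of which keeps its own copy of the parameters and receives the updates of its peers with bounded delay. Xie et al.\ showed that, for smooth nonconvex losses and bounded iterates, the copies reach consensus and approach stationarity at rate $O(\log C/\sqrt{C})$ in $C$ iterations. Their proof, like later proofs for related algorithms, handles the curvature of the loss and the staleness of the copies as two separate errors. We give a short, self-contained proof in which they are one error: the step being taken is counted as one more round of undelivered updates. The theorem then follows from the mean value theorem and the pigeonhole principle, without the descent lemma, Young's inequality, a variance calculation, or any series of learning rates. The same argument removes the logarithm from the rate.
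\end{abstract}

\section{Introduction}

In data-parallel machine learning, workers that wait for one another after every update run at the speed of the slowest. Bounded-asynchronous systems \cite{BT89,ho13} therefore let a worker compute on parameters that are up to $s$ iterations out of date. Sufficient Factor Broadcasting (SFB), introduced by Xie et al.\ \cite{xie14}, does so with no central server: workers send factored updates directly to each other, and at a given iteration they may all hold different parameter matrices. The main theorem of \cite{xie14} states that stochastic gradient descent (SGD) still converges in this setting.

Such results are usually proved by following an auxiliary sequence that receives every update at once \cite{TBA86,mania17}. One expands the loss around the auxiliary iterate with the descent lemma. This leaves a quadratic term, due to curvature, and a cross term, due to gradients being evaluated at stale points. In \cite{xie14}, the cross term couples each update to its $s$ predecessors, and the resulting second moments must be split, re-summed, and absorbed by the choice of learning rate. The simplest later arguments that we know \cite{karimireddy19,nadiradze20} avoid this coupling when gradients are bounded, but still estimate the two terms separately.

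In this paper, we do not expand the loss around any point. By the mean value theorem, the change of the loss over one step is determined by its gradient at some point of that step. Any such point differs from any worker's copy by at most $s+1$ rounds of updates, namely the $s$ rounds that may be in transit and part of the current one. A single triangle inequality thus controls both curvature and staleness. The same inequality proves consensus and compares the workers' gradients with the true gradient. It remains to pick an iteration at which the expected loss drops very little, and one exists because the loss stays bounded.

We obtain all three conclusions of \cite[Theorem 1]{xie14}, under the same assumptions and with the same learning rate, and with the rate improved to $O(1/\sqrt{C})$. The whole proof is in Appendix~\ref{app:proof}. The examples of Section~\ref{sec:examples} are not part of it; they show that the new rate is sharp and settle how the original statement has to be read.

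\section{Sufficient Factor Broadcasting}

We recall the model of \cite{xie14}. The goal is to minimize $F=\sum_{m=1}^M f_m$ over matrices $\W\in\mathbb{R}^{J\times D}$, where $f_m$ is the loss on minibatch $m$. We use the Frobenius norm and inner product. The minibatches are partitioned into sets $S_1,\dots,S_P$, one for each of $P$ machines, and $F_p=\sum_{j\in S_p}f_j$.

\medskip\noindent\textbf{Local updates:}
At iteration $c=0,1,\dots$, machine $p$ holds a copy $\W_p^c$, samples a uniform index $I_p^c\in S_p$, and broadcasts the update $-\eta_c\V_p^c$, where $\V_p^c=|S_p|\,\nabla f_{I_p^c}(\W_p^c)$. The update travels as low-rank factors from which it is rebuilt exactly, so the factorization does not enter the analysis. From a fixed common starting point $\W^0$, the copies are
\begin{equation}\label{eq:local}
\W_p^c=\W^0-\sum_{q=1}^P\sum_{t=0}^{\tau_p^q(c)}\eta_t\V_q^t,
\qquad c-1-s\le\tau_p^q(c)\le c-1.
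\end{equation}
Here $\tau_p^q(c)$ indexes the last update that $p$ has received from $q$, and empty sums are zero.

\medskip\noindent\textbf{Sampling:}
As in \cite{xie14}, the copies $\W_p^c$ are determined by the history $\Fcal^{c-1}$ that precedes the draws of iteration $c$. These draws are independent of the history and of each other. The total sampled gradient and its conditional mean are therefore
\begin{equation}\label{eq:mean}
\V^c:=\sum_{p=1}^P\V_p^c,\qquad
\HH^c:=\sum_{p=1}^P\nabla F_p(\W_p^c)=\EE[\V^c\mid\Fcal^{c-1}].
\end{equation}

\section{Convergence Theory}

We work under the hypotheses of \cite{xie14}.

\begin{assum}\label{ass}
(1) Each $f_j$ is continuously differentiable, and $\inf F>-\infty$. (2) The gradients $\nabla F$ and $\nabla F_p$ have Lipschitz constants $L_F>0$ and $L_p$; write $L=\sum_p L_p$. (3) Almost surely $\|\W_p^c\|\le B$ for all $p,c$, and each machine's gradient estimator has variance at most $\sigma^2$.
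\end{assum}

The auxiliary sequence, which receives all updates without delay, is
\begin{equation}\label{eq:aux}
\W^c=\W^0-\sum_{t=0}^{c-1}\eta_t\V^t.
\end{equation}
Our rate is expressed through two constants,
\[
G=\sum_{p=1}^P|S_p|\max_{j\in S_p}\max_{\|\W\|\le B}\|\nabla f_j(\W)\|,
\qquad
\Delta=\sup_c\EE F(\W^c)-\inf F.
\]
Neither requires a new hypothesis. The first is finite by continuity. The second is finite because, as the proof shows, $\|\W^c\|\le B+(s+1)G\eta_0$.

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and $\eta_c^{-1}=\frac{L_F}{2}+2sL+\sqrt{c}$. Then:
\begin{itemize}
\item $\liminf_{c\to\infty}\EE\|\nabla F(\W^c)\|=0$, and $\nabla F(\W^c)\to0$ almost surely along a deterministic subsequence;
\item $\max_p\|\W^c-\W_p^c\|\to0$ almost surely;
\item almost surely, there is a subsequence along which $\W^c,\W_1^c,\dots,\W_P^c$ all converge to one stationary point of $F$. Moreover, for every integer $C\ge C_0:=\max\{4s,\eta_0^{-2}\}$,
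\begin{equation}\label{eq:rate}
\min_{c\le C}\EE\Big\|\sum_{p=1}^P\nabla F_p(\W_p^c)\Big\|^2
\le\frac{4\Delta+2(s+1)LG^2}{\sqrt{C}}.
\end{equation}
\end{itemize}
\end{thm}

In words, the workers agree in the limit, and together they come arbitrarily close to a stationary point infinitely often.

\medskip\noindent\textbf{Comparison with the original rate:}
The rate stated in \cite{xie14} is
\begin{equation}\label{eq:old}
O\!\left(\frac{(L+L_F)\sigma^2Ps\log C}{\sqrt{C}}\right).
\end{equation}
This is an asymptotic statement about a fixed problem: its derivation treats the initial optimality gap and a gradient bound as constants. Section~\ref{sec:examples} shows that it cannot hold uniformly over problems, and that it presupposes $\sigma,s>0$. When $\sigma,s>0$, the ratio of our bound to the expression in \eqref{eq:old} tends to zero. Hence \eqref{eq:rate} implies \eqref{eq:old} for all large $C$, with implied constant $1$. It also covers $\sigma=0$ and $s=0$.

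The proof of Theorem~\ref{thm:main} never uses $\sigma$. To display the role of the noise at finite $C$, one can add an application of the descent lemma. This optional refinement shows that $\sigma^2$ need not be multiplied by $s$ or $L$.

\begin{prop}\label{prop:noise}
In Theorem~\ref{thm:main}, the right side of \eqref{eq:rate} may be replaced by
\[
\frac{8\Delta+2L_FP\sigma^2}{\sqrt{C}}+\frac{4(s+1)^2L^2G^2}{C}.
\]
\end{prop}

\noindent\textbf{Comparison of proofs:}
Table~\ref{tab:proofs} lists the steps of three routes to the rate. The middle row is the bounded-gradient argument of \cite{karimireddy19,nadiradze20}, as it reads once adapted to SFB and a decreasing learning rate. Our proof differs from it in two ways: (1) one estimate replaces the separate bounds for the quadratic term and the cross term; (2) we use the one-step inequality at a single iteration, instead of summing it with weights.

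\begin{table}[ht]
\small
\begin{tabularx}{\textwidth}{l|X|X|X}
\hline
\textbf{Proof} & Curvature & Staleness & Conclusion\\
\hline\hline
Xie et al.\ \cite{xie14} & Descent lemma, variance decomposition & Young's inequality for $s$ past updates, re-summation, absorption & Estimate $\sum\eta_c$ and $\sum\eta_c^2$\\
\hline
Perturbed iterate & Descent lemma, second moment bound & Distance bound, Young's inequality, absorption & Estimate $\sum\eta_c$, $\sum\eta_c^2$ and $\sum\eta_c^3$\\
\hline
This paper & \multicolumn{2}{c|}{Distance bound, mean value theorem} & Pigeonhole\\
\hline
\end{tabularx}
\caption{Ingredients of three convergence proofs.}
\label{tab:proofs}
\end{table}

\section{Examples}\label{sec:examples}

Both examples use one machine and no actual delay, which \eqref{eq:local} permits for every $s$. We choose the Lipschitz constant $L_F$ to be at least $4$, so that $\eta_c\le1/2$.

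\paragraph{Sharpness of the Rate}
Take two scalar losses $f_\pm(w)=w^2/4\pm\sigma w/2$ with $0\le\sigma\le1$, and start at $w_0=1$. Then $F(w)=w^2/2$, and $w_{c+1}=(1-\eta_c)w_c\mp\eta_c\sigma$ stays in $[-1,1]$, so Assumption~\ref{ass} holds. The numbers $v_c=\EE|F'(w_c)|^2$ obey
\[
v_{c+1}=(1-\eta_c)^2v_c+\sigma^2\eta_c^2.
\]
Since $(1-\eta_c)^2\ge1-2\eta_c\ge0$ and $\eta_c$ decreases, induction gives $v_c\ge\sigma^2\eta_c/2$. Thus the order $1/\sqrt{C}$ in \eqref{eq:rate} is best possible for this learning rate.

We also have $\min_{c\le C}v_c\ge\prod_{t<C}(1-\eta_t)^2$, a positive number independent of $\sigma$. So \eqref{eq:old} cannot be taken literally when $\sigma s=0$. Letting $\sigma\to0$ with $C$ fixed shows that its implied constant and its range of $C$ cannot both be independent of the problem.

\paragraph{Randomness of the Subsequence}
In the third claim of Theorem~\ref{thm:main}, the subsequence may depend on the sample path, as it does in the proof in \cite{xie14}. This cannot be avoided. Identify $\mathbb{R}^2$ with $\mathbb{C}$. Let $F$ be smooth and equal to $(|z|-1)^2/2$ for $|z|\ge1/4$, and let $\chi$ be smooth, compactly supported, and equal to $1$ for $|z|\le2$. The four losses
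\[
f_\omega(z)=\tfrac14F(z)+\tfrac1{24}\chi(z)\operatorname{Re}(\bar\omega z^2),
\qquad\omega\in\{\pm1,\pm i\},
\]
sum to $F$. Start at $z_0=1$, and put $u_c=z_c/|z_c|$ and $r_c=(1-\eta_c)|z_c|+\eta_c$. With $\omega_c$ the sampled index, the iteration is
\[
z_{c+1}=r_cu_c-\tfrac13\eta_c\omega_c\bar z_c=:r_cu_c(1-\zeta_c).
\]
By induction $\big||z_c|-1\big|\le1/2$, so Assumption~\ref{ass} holds. Moreover $|\zeta_c|\le1/2$, $|\zeta_c|=\eta_c/3+O(\eta_c^2)$, and both $\zeta_c$ and $\zeta_c^2$ have conditional mean zero. Expanding $u_{c+1}=u_c(1-\zeta_c)^{1/2}(1-\bar\zeta_c)^{-1/2}$ to second order gives
\[
\EE[u_{c+1}\mid\Fcal^{c-1}]=(1-\eta_c^2/36)\,u_c+O(\eta_c^3),
\]
with a deterministic implied constant. Multiply by $\bar u_m$, take expectations, and iterate over $c\ge m$. As $\sum\eta_c^2=\infty$, we get $\limsup_c|\EE[u_c\bar u_m]|=O(\sum_{t\ge m}\eta_t^3)$, which tends to zero as $m\to\infty$. Hence $\liminf_c\EE|u_c-u_m|^2\ge1$ for all large $m$, and no deterministic subsequence of $u_c$ is Cauchy in mean square. By bounded convergence, no deterministic subsequence of $z_c$ converges almost surely.

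\section{Related Works and Discussion}

The model and the three conclusions are due to Xie et al.\ \cite{xie14}, and the tools we use have long histories. On the asynchronous side, tracking local copies by an auxiliary sequence goes back to \cite{TBA86,BT89}, and \cite{mania17} developed it into perturbed iterate analysis. \cite{karimireddy19} gave a short nonconvex version for error feedback. \cite{nadiradze20} isolated, under the name elastic consistency, the condition that every copy lies within a constant times the learning rate of the auxiliary iterate in root mean square. These two works are the closest to ours. At the auxiliary iterate, our distance bound is the pathwise form of that condition, and a bound of this kind already yields consensus in \cite{xie14}. What we add is to apply it along the entire step, where it also does the work of the descent lemma.

On the optimization side, evaluating a gradient step by the mean value theorem is classical \cite{bertsekas99}; see \cite{bianchi20} for a use in nonsmooth SGD. Discarding early iterations to avoid a logarithm is familiar from convex problems \cite{nemirovski09,rakhlin12}, and \cite{dutta23} studied the final iterations of nonconvex SGD. For serial SGD on a bounded objective, \cite[Theorem 3.5]{wang21} already obtained a rate without the logarithm for learning rates of order $1/\sqrt{c}$.

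Finally, our proof relies on the bounded iterates in Assumption~\ref{ass}. Other analyses dispense with bounded gradients \cite{stich19} or allow much more general delays \cite{mishchenko22,zheng26}. They address different settings, and we do not claim to simplify them.

\appendix
\section{Proof of Convergence}\label{app:proof}

\subsection*{Proof of Theorem 1:}
\begin{proof}
We work on the almost sure event that $\|\W_p^c\|\le B$ for all $p,c$, on which $\sum_q\|\V_q^t\|\le G$ for every $t$. Put
\[
\delta_c=G\sum_{t=\max\{c-s,0\}}^{c}\eta_t,
\qquad d_c=\EE F(\W^c)-\EE F(\W^{c+1}).
\]
By \eqref{eq:local} and \eqref{eq:aux}, $\W^c-\W_p^c$ is a sum of some of the updates $-\eta_t\V_q^t$ with $c-s\le t\le c-1$. So every $\Z$ with $\|\Z-\W^c\|\le G\eta_c$ satisfies
\begin{equation}\label{eq:key}
\max_p\|\Z-\W_p^c\|\le\delta_c,
\qquad\text{and hence}\qquad
\|\nabla F(\Z)-\HH^c\|\le\sum_pL_p\|\Z-\W_p^c\|\le L\delta_c.
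\end{equation}
Since $\delta_c\to0$, taking $\Z=\W^c$ proves the second claim. It also gives $\|\W^c\|\le B+(s+1)G\eta_0$, so that $\Delta$ and all expectations below are finite.

By the mean value theorem, there is a $\Z$ on the segment from $\W^c$ to $\W^{c+1}=\W^c-\eta_c\V^c$ with
\[
\frac{F(\W^c)-F(\W^{c+1})}{\eta_c}
=\langle\nabla F(\Z),\V^c\rangle
\ge\langle\HH^c,\V^c\rangle-LG\delta_c,
\]
where we used \eqref{eq:key} and $\|\V^c\|\le G$. The two outer expressions do not involve $\Z$, and $\EE\langle\HH^c,\V^c\rangle=\EE\|\HH^c\|^2$ by \eqref{eq:mean}. Therefore
\begin{equation}\label{eq:step}
\EE\|\HH^c\|^2\le d_c/\eta_c+LG\delta_c.
\end{equation}

Now let $C\ge C_0$. There are at least $C/2$ integers $c$ in $[C/2,C]$, and their $d_c$ add up to at most $\Delta$. So one of them satisfies
\begin{equation}\label{eq:good}
d_c\le\frac{2\Delta}{C},\qquad
\frac{1}{\eta_c}\le2\sqrt{C},\qquad
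\delta_c\le\frac{2(s+1)G}{\sqrt{C}},
\end{equation}
the last two bounds because $\eta_0^{-1}\le\sqrt{C}$ and $c-s\ge C/4$. Substituting into \eqref{eq:step} proves the rate \eqref{eq:rate}.

Lastly, for large $k$ let $c_k$ be the index just found for $C=4^k$. These indices are deterministic and strictly increasing. By \eqref{eq:key}, \eqref{eq:step} and \eqref{eq:good},
\[
\EE\|\nabla F(\W^{c_k})\|\le\big(\EE\|\HH^{c_k}\|^2\big)^{1/2}+L\delta_{c_k}=O(2^{-k/2}).
\]
Thus $\sum_k\|\nabla F(\W^{c_k})\|$ has finite expectation, so its terms tend to zero almost surely. This proves the first claim. On each such sample path, the bounded sequence $\W^{c_k}$ has a convergent subsequence. Its limit is stationary because $\nabla F$ is continuous, and by the second claim every $\W_p^c$ has the same limit along it. This proves the third claim.
\end{proof}

\subsection*{Proof of Proposition 1:}
\begin{proof}
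Let $\Y=\W^c-\eta_c\HH^c$. Since $\|\HH^c\|\le G$, the mean value theorem and \eqref{eq:key} give
\[
\frac{F(\W^c)-F(\Y)}{\eta_c}
\ge\|\HH^c\|^2-L\delta_c\|\HH^c\|
\ge\tfrac12\|\HH^c\|^2-\tfrac12L^2\delta_c^2.
\]
Given $\Fcal^{c-1}$, the matrix $\Y$ is fixed, and $\mathbf{N}=\W^{c+1}-\Y$ is a sum of $P$ independent centered terms, each of variance at most $\eta_c^2\sigma^2$. The descent lemma \cite{BT89} states that $F(\Y+\mathbf{N})\le F(\Y)+\langle\nabla F(\Y),\mathbf{N}\rangle+\frac{L_F}{2}\|\mathbf{N}\|^2$ when $\nabla F$ is $L_F$-Lipschitz. Hence $\EE F(\W^{c+1})\le\EE F(\Y)+\frac12L_FP\sigma^2\eta_c^2$, and so
\[
\EE\|\HH^c\|^2\le2d_c/\eta_c+L_FP\sigma^2\eta_c+L^2\delta_c^2.
\]
Evaluate this at the index in \eqref{eq:good}, for which also $\eta_c\le2/\sqrt{C}$.
\end{proof}

\end{document}
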